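# PAC-learnability of Probabilistic LL(1) Grammars and Deterministic Pushdown Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic deterministic finite automata can be learned from positive data when their states are distinguishable. We ask whether this survives the addition of a stack that the learner cannot see. We prove that it does, in Kullback-Leibler divergence, when each stack symbol makes a fixed positive contribution to the expected length of the string. It follows that, over any fixed alphabet, every LL(1) grammar with randomly perturbed rule probabilities is learnable in polynomial time, empty rules included. If even one symbol may contribute nothing, learning becomes as hard as finding sparse noisy parities, already for distinguishable automata with one counter. The same reduction gives grammars that are learnable from complete strings but not from truncated ones.

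**Keywords:** Grammatical inference, PAC-learnability, LL(1) grammars, pushdown automata, distinguishability.

## 1. Introduction

Clark and Thollard (2004) proved that Probabilistic Deterministic Finite State Automata (PDFAs) are learnable from their own output. The cost is polynomial in the number of states, the expected length of the strings, and the inverse of a distinguishability parameter. They were motivated largely by natural language, whose recursive structure calls for a stack. Do determinism and distinguishability still suffice when there is one?

State merging does not answer this question. A pushdown machine typically spreads its probability over exponentially many configurations. Distinguishability exposes only the top of the stack, and nothing in the string says when a symbol has been pushed or popped.

We give an answer in two parts. Call a machine *additive* if the expected length of its remaining output is a sum of positive weights, one for each symbol on its stack. The parser of every probabilistic LL(1) grammar is additive. We show that additive, distinguishable machines are learnable (Theorem 6), and that random rule probabilities make every LL(1) grammar distinguishable (Theorem 12). We then show that distinguishability alone is not enough (Theorem 13).

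### 1.1 Learning Paradigm

The learner receives independent strings from the target distribution $P$. It receives no brackets, negative examples or answers to queries.

**Definition 1 (KL-PAC)** *An algorithm KL-PAC-learns a class of distributions if, for every target $P$ in the class and all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ it returns a distribution $\hat P$ with $D_{KL}(P\|\hat P)\le\varepsilon$. The sample size must be polynomial in $1/\varepsilon$, $1/\delta$ and the stated parameters of the target. The running time must be polynomial in these and the total length of the sample. The hypothesis must support sampling and evaluation in polynomial time.*

Our hypothesis is a left-to-right parser that assigns probabilities. It is not itself a grammar.

### 1.2 Negative Results

PDFAs can encode noisy parities (Kearns et al., 1994), so some restriction is needed even without a stack. The LL(1) grammars without empty rules generate the simple deterministic languages of Korenjak and Hopcroft (1966). Already for these, characteristic samples cannot be of polynomial size (de la Higuera, 1997).

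Distinguishability defeats the construction of Kearns et al. because it exposes each partial parity as it is computed. It might be expected to do the same for a stack, since a symbol is exposed before it can affect anything. We show that this expectation fails. A counter can hide the *time* at which a symbol is exposed, and the evidence from neighbouring times can be made to cancel.

Our lower bound uses the following standard assumption (see Feldman et al., 2009). In the sparse noisy parity problem there is an unknown set $S\subseteq\{1,\dots,m\}$ of size $r$. An example consists of a uniform $u\in\{\pm1\}^m$ and a label $b$, equal to $\prod_{i\in S}u_i$ with probability $3/4$ and to its negative otherwise. The best known algorithms take time $m^{\Theta(r)}$ (Valiant, 2015).

**Sparse parity assumption.** *There is no constant $C$ such that, for every fixed $r$, some algorithm finds $S$ with probability $2/3$ in time $O(m^C)$.*

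### 1.3 Positive Results

Distinguishability was introduced for acyclic automata by Ron et al. (1998). The theorem of Clark and Thollard has since been refined, for example by Guttman et al. (2005), Palmer and Goldberg (2007) and Balle et al. (2013), all for finite state targets.

For deterministic grammars, Ishizaka (1990) learns simple deterministic languages with membership and extended equivalence queries. Yokomori (1991) learns from positive data those grammars in which each letter determines its rule. Muškardin and Burgstaller (2025) treat machines whose stack operations are visible in the input.

Clark (2006) and Shibata and Yoshinaka (2016) prove PAC results for grammars whose nonterminals are characterised by substrings or contexts. These need assumptions on the frequency of such substrings or contexts. Clark and Fijalkow (2020) give consistent estimators for anchored grammars, and Parley et al. (2026) study random grammars of uniform depth. We know of no published polynomial bound for learning LL(1) grammars from positive data. Our theorem needs no frequent substrings, contexts or anchors, and it contains the learnability of PDFAs as a special case.

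Several ingredients are borrowed. The length of a shortest yield has served as an additive measure of a stack since Korenjak and Hopcroft (1966). The martingale associated with expected length appears in Brázdil et al. (2015). Least squares that declines to predict in poorly explored directions is due to Strehl and Littman (2007). Passing from variation distance to divergence by smoothing follows Palmer and Goldberg (2006). The central step here is to use expected lengths as addresses. We show that the top $k$ symbols of the stack can be read by a polynomial of degree $k$ in the power sums of these addresses.

Section 2 gives the definitions and Section 3 the algorithm. Sections 4 to 6 analyse it. Section 7 treats random rule probabilities, and Section 8 proves the lower bound.

## 2. Preliminaries

### 2.1 Languages

We write $\Sigma$ for the alphabet and $\lambda$ for the empty word. Logarithms are natural unless marked, and $\|\cdot\|$ is the Euclidean norm. For distributions on $\Sigma^*$,
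$$D_{KL}(P\|Q)=\sum_xP(x)\log\frac{P(x)}{Q(x)},\qquad d_{TV}(P,Q)=\sum_x\big(P(x)-Q(x)\big)_+ .$$
A string is *viable* if it is a prefix of a string of positive probability.

### 2.2 Pushdown Sources

Stacks are words over an alphabet $\Gamma$, written with the top on the left.

**Definition 2** *A pushdown source consists of*

- *a nonempty initial stack $s_0$,*
- *a finite set of nonempty words over $\Gamma$, called modes, none of which is a prefix of another,*
- *for each mode $F$, a distribution $\gamma(F,\cdot)$ on $\Sigma$, and*
- *a word $\tau(F,a)\in\Gamma^*$ whenever $\gamma(F,a)>0$.*

*From the stack $F\beta$ the source emits $a$ with probability $\gamma(F,a)$ and moves to $\tau(F,a)\beta$. It stops when the stack is empty. Its width is the greatest length of a mode.*

We require that the source stops with probability one, that every reachable nonempty stack begins with a mode, and that every mode occurs in this way. A real-time deterministic pushdown automaton is a source of width two, with its control state kept on top of the stack. It is a *one-counter automaton* if its stacks have the form $qZ^i\bot$.

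**Definition 3 (Additivity)** *A source is additive, with length bound $L$, if there are weights $\ell(X)>0$ for $X\in\Gamma$, extended to words by summation, such that for every mode*
$$\ell(F)=1+\sum_a\gamma(F,a)\,\ell(\tau(F,a)),\tag{1}$$
*and such that $\ell(s_0)$ and all the numbers $1+\ell(\tau(F,a))$ are at most $L$.*

In particular $1\le\ell(F)\le L$. We call the weight of a stack its *height*.

A *test* is a known, efficiently computable map $\pi$ on strings with the following property: the distribution of $\pi(z)$, where $z$ is the remaining output, depends only on the current mode $F$. Call this distribution $D_F$. The map that returns the first letter is always a test, with $D_F=\gamma(F,\cdot)$. We use it unless another is specified.

**Definition 4 (Distinguishability)** *For $0<\mu\le1$, a source is $\mu$-distinguishable if $\|D_F-D_{F'}\|\ge\mu$ for all distinct modes $F,F'$.*

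A PDFA is an additive source of width one whose stack holds the current state. Its weights are the expected suffix lengths, counting the final symbol. Here the identity map is a test, so the $L_\infty$ condition of Clark and Thollard implies Definition 4.

### 2.3 LL(1) Grammars

A probabilistic grammar has terminals $\Sigma$, nonterminals $V$, rules with positive probabilities, and a start word $s_0$ that ends in a terminal end marker. We assume that every nonterminal is reachable, derives some nonempty string, and has finite expected yield length. A word is *nullable* if it derives $\lambda$.

The *expansion tree* of a word $\omega$ has root $\omega$. A node that begins with a nonterminal has one child for each rule that rewrites this first symbol. Other nodes are leaves. Each node is labelled by its first symbol. We use the LL(1) condition (Rosenkrantz and Stearns, 1970) in this form: whenever $x\omega$ occurs in a leftmost derivation, with $x\in\Sigma^*$ and $\omega\ne\lambda$, the leaves of the tree of $\omega$ have distinct labels.

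**Lemma 5** *Take an LL(1) grammar with $|V|+|\Sigma|\le n$, in which $s_0$ and every right-hand side have expected yield length at most $L_0$. Its distribution is that of an additive source of width at most $|\Sigma|$ and length bound $2nL_0$. Without empty rules the width is one.*

**Proof** No nonterminal labels two nodes of one of these trees. For it has a sequence of leftmost expansions that leads to a letter, and applying this sequence at both nodes would give two leaves with the same label.

Let $\Gamma=V\cup\Sigma$, and let the stack be the part of the sentential form after the last letter emitted. Its mode is its shortest prefix that ends in a symbol that is not nullable. In the tree of a mode $F$ there is at most one leaf $a\omega$ for each letter $a$. Put $\tau(F,a)=\omega$, and let $\gamma(F,a)$ be the product of the rule probabilities on the path to that leaf.

Each symbol of $F$ supplies the letter of at least one leaf, so $|F|\le|\Sigma|$. Let $\ell$ be the expected yield length. Conditioning on the leaf gives (1). A path has at most $n$ expansions, so $1+\ell(\tau(F,a))\le\ell(F)+nL_0\le2nL_0$. ■

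Additivity is not confined to LL languages. The usual automaton for $\{a^ib^i\}\cup\{a^ic^i\}$ is additive, with weight one on the counter symbol.

## 3. Algorithm

The algorithm is given $\Sigma$, the test $\pi$, the values $\varepsilon$ and $\delta$, and

- a bound $n\ge2$ on $|\Sigma|$ and $|\Gamma|$,
- a bound $k$ on the width,
- the length bound $L$, and
- a lower bound $\mu$ on the distinguishability and on the weights.

It computes
$$\alpha=\Big(\frac{\varepsilon}{8nL^2}\Big)^2,\qquad T=\Big\lceil\frac{4L}{\alpha}\Big\rceil,\qquad \eta=\frac{\alpha}{12(T+1)},\qquad \delta'=\frac{\delta}{5(T+1)},$$
$$\rho=\min\Big(\frac\mu5,\frac{\alpha}{2nT}\Big),\qquad R=(T+3)L,\qquad B=\frac R\mu,\qquad d_1=n^{k+1}+1.$$
For a positive integer $J$ put
$$d_2=\big(d_1(2J+1)\big)^k,\qquad \iota=\frac{\rho\eta\delta'}{12d_2(2nB)^k},\qquad \xi=\frac{\mu\iota}{16J}.$$
We take the least $J$ for which $Be^{-J/B^2}\le\iota/2$.

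**Regression** We use one subroutine, with a dimension $d$, a variance bound $v\ge1$ and an accuracy $\Delta\le1$. Set
$$\kappa=\frac{\Delta^2\delta'}{4vd},\qquad N=\Big\lceil\frac{2d}{\kappa\eta\delta'}\Big\rceil.$$
Draw $N$ fresh strings, each of which gives a feature vector $\phi_i\in\mathbb R^d$ and a response $Y_i$. Form
$$M=\sum_i\phi_i\phi_i^\top,\qquad \hat\Theta=\sum_iY_i\phi_i^\top M^+,$$
where $M^+$ is the pseudoinverse. A vector $\phi$ is *covered* if it lies in the range of $M$ and $\phi^\top M^+\phi\le\kappa$. The prediction for a covered vector is $\hat\Theta\phi$.

**The Parser** The algorithm builds a parser. The parser holds two regressions for each time $t=0,\dots,T$, and a dictionary of vectors whose indices we call *labels*. The dictionary entries will approximate the *signatures*
$$\sigma_F=\big(D_F,\gamma(F,\cdot)\big).$$

The parser *reaches* $x=a_1\cdots a_t$ if it has given labels $c_0,\dots,c_{t-1}$ and estimated heights $\hat H_0,\dots,\hat H_{t-1}$ to the proper prefixes of $x$. It then takes three steps.

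1. Form $C(x)\in\mathbb R^{d_1}$. One coordinate is $1$. For each label $c$ and letter $a$, another counts the $i\le t$ with $(c_{i-1},a_i)=(c,a)$. If the first regression of time $t$ does not cover $C(x)$, give up. Otherwise call its prediction $\hat H_t$. If $\hat H_t<1/2$, declare $x$ *complete* and stop.

2. Form the vector $\Phi(x)$ whose coordinates, for $0\le e\le2J$ and all $(c,a)$, are
$$(\hat H_0-\hat H_t)^e\qquad\text{and}\qquad\sum_{i\le t:\ (c_{i-1},a_i)=(c,a)}(\hat H_i-\hat H_t)^e.$$
Here $0^0=1$. If the second regression of time $t$ does not cover $\Phi(x)^{\otimes k}\in\mathbb R^{d_2}$, give up. Otherwise call its prediction $\hat\sigma(x)$.

3. Let $c_t$ be the first label whose entry is within $\mu/2$ of $\hat\sigma(x)$, among the entries made up to stage $t$ of training. If there is none, give up.

**Training** The parser is built in stages $t=0,\dots,T$, each with three fresh samples. Write a sample string as $xz$ with $|x|=t$. If the string is too short, or $x$ does not arrive at the step being trained, its features and response are both zero.

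1. Regress $|z|$ on $C(x)$, with $(d,v,\Delta)=(d_1,L^2R,\xi)$.
2. Regress on $\Phi(x)^{\otimes k}$, with $(d,v,\Delta)=(d_2,2,\rho)$. The response is the pair of indicator vectors of $\pi(z)$ and of the first letter of $z$, or zero if $z=\lambda$.
3. Draw $\lceil n^k/(\eta\delta')\rceil$ strings. For each $x$ that arrives at step 3, append $\hat\sigma(x)$ to the dictionary unless some entry is within $\mu/2$ of it. Abort if there are ever more than $n^k$ entries.

**The Hypothesis** Let $U(x)=(2|\Sigma|)^{-|x|}$, a distribution on nonempty strings. For each label $c$, let $\hat\gamma_c$ be the Euclidean projection of the letter part of its entry onto the probability simplex.

Define $Q$ by running the parser as a generator. At a prefix with label $c$, draw the next letter from $\hat\gamma_c$, and stop when the string is declared complete. If the parser gives up, or the string is incomplete after $T$ letters, finish by appending a draw from $U$. The output is
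$$\hat P=(1-\alpha)Q+\alpha U.$$

## 4. Analysis of the Algorithm

**Theorem 6** *Let the target be an additive, $\mu$-distinguishable source of width at most $k$, with $|\Sigma|,|\Gamma|\le n$, length bound $L$ and all weights at least $\mu$. With probability at least $1-\delta$,*

1. *$D_{KL}(P\|\hat P)\le\varepsilon$, and*
2. *the strings that the parser declares complete all belong to the target language, and have total probability at least $1-\varepsilon$.*

*The algorithm uses $(nL/\mu\varepsilon\delta)^{O(k^2)}$ strings. Its running time is polynomial in this number and their total length.*

The proof has five parts.

- The height is the expected remaining length, and it is linear in $C(x)$.
- The signature of the current mode is almost exactly linear in $\Phi(x)^{\otimes k}$.
- If the samples are good, the parser may give up but never assigns a wrong label. Errors therefore do not pass from one stage to the next.
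- Such a parser has small divergence.
- The samples are good with high probability.

| Symbol | Description |
|---|---|
| $\alpha$ | Bound on the variation distance |
| $T$ | Greatest length parsed |
| $R$, $B$ | Bounds on the height and the number of symbols of a stack |
| $\xi$, $\rho$ | Accuracy of heights and of signatures |
| $\iota$ | Error in reading one stack symbol |
| $\eta$ | Probability of giving up at one step |

Table 1: Glossary

### 4.1 Heights of Stacks

For a viable $x=a_1\cdots a_t$, let $s_i$ be the stack after $i$ letters, $F_i$ its mode, and $H_i=\ell(s_i)$. Then
$$H_t=\ell(s_0)+\sum_{i=1}^t\big(\ell(\tau(F_{i-1},a_i))-\ell(F_{i-1})\big).\tag{2}$$
For $t\le T$ this is at most $(T+1)L$, so the stack has at most $B$ symbols.

**Lemma 7** *From a reachable stack $s$, the length of the remaining output has mean $\ell(s)$ and variance at most $L^2\ell(s)$.*

**Proof** Call this length $E$. Let $Z_j$ be the number of letters emitted after $j$ steps plus the current height, held constant once the source stops. By (1), $Z_j$ is a martingale, and its increments are at most $L$ in absolute value.

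Since $Z_j\ge\min(j,E)$, we have $\mathbb E[E]\le Z_0=\ell(s)$. Orthogonality of the increments gives $\mathbb E(Z_j-Z_0)^2\le L^2\,\mathbb E[E]\le L^2\ell(s)$. So $Z_j$ converges to $E$ in mean square, and both claims follow. ■

### 4.2 Reading the Stack

Suppose that labels stand for distinct modes. Call a viable string of length $t\le T$ *well parsed* if its stack is nonempty, $c_i$ stands for $F_i$ for all $i<t$, and $|\hat H_i-H_i|\le\xi$ for all $i\le t$.

**Lemma 8** *There is a linear map $\Theta$ such that every well parsed $x$ of length $t$ satisfies*
$$\big\|\Theta\,\Phi(x)^{\otimes k}-\sigma_{F_t}\big\|\le\frac{\rho\eta\delta'}{6d_2}.$$

**Proof** Let $\psi(u)=(1-u^2/R^2)^J$. On $[-R,R]$ it takes values in $[0,1]$ and has Lipschitz constant at most $2J/R$. Also $\psi(0)=1$, and $\psi(u)\le e^{-J/B^2}$ for $\mu\le|u|\le R$.

For a symbol $X$ and a word $\omega=X_1\cdots X_j$, define the polynomial
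$$p_{X,\omega}(u)=\sum_{i:\,X_i=X}\psi\big(u-\ell(X_1\cdots X_{i-1})\big).$$
It detects an $X$ lying under weight $u$. Precisely, fix $w\in[0,L]$. Then $0\le p_{X,s_t}(w)\le B$. If $s_t=\omega X'\beta$ with $\ell(\omega)=w$, then, because all weights are at least $\mu$,
$$\big|p_{X,s_t}(w)-\mathbf 1[X=X']\big|\le Be^{-J/B^2}\le\iota/2.\tag{3}$$

We now express $p_{X,s_t}(w)$ in terms of the history. Put $u_i=H_i-H_t+w$ and $\tau_i=\tau(F_{i-1},a_i)$. Step $i$ changes $F_{i-1}\beta$ into $\tau_i\beta$, so $u_i-\ell(\tau_i)=u_{i-1}-\ell(F_{i-1})$. The symbols of $\beta$ therefore contribute equally to $p_{X,s_i}(u_i)$ and $p_{X,s_{i-1}}(u_{i-1})$. Summing the differences gives
$$p_{X,s_t}(w)=p_{X,s_0}(u_0)+\sum_{i=1}^t\Big[p_{X,\tau_i}(u_i)-p_{X,F_{i-1}}\big(u_i+\ell(F_{i-1})-\ell(\tau_i)\big)\Big].\tag{4}$$

The $i$th bracket is a polynomial of degree at most $2J$ in $H_i-H_t$. Its coefficients depend only on $X$, $w$ and $(F_{i-1},a_i)$. Replacing each $H_i-H_t$ by $\hat H_i-\hat H_t$ thus turns the right side of (4) into a fixed linear function of $\Phi(x)$. Call it $\hat p_{X,w}$.

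The right side of (4) contains at most $2B$ values of $\psi$. Each argument is the weight of a suffix of some $s_i$, minus $H_t$, plus $w$. It is therefore at most $(T+2)L$ in absolute value, and the replacement moves it by at most $2\xi\le L$. Hence
$$|\hat p_{X,w}-p_{X,s_t}(w)|\le2B\cdot\frac{2J}{R}\cdot2\xi=\iota/2.\tag{5}$$

For a mode $F=X_1\cdots X_j$, put
$$I_F=\prod_{i=1}^j\hat p_{X_i,\,\ell(X_1\cdots X_{i-1})}.$$
Since $\Phi(x)$ has a constant coordinate, $I_F$ is linear in $\Phi(x)^{\otimes k}$.

If $F=F_t$, every factor is within $\iota$ of $1$, by (3) and (5). Otherwise neither mode is a prefix of the other, so there is a first position where they differ. The factor for that position is at most $\iota$ in absolute value, and the others are at most $2B$. In both cases $|I_F-\mathbf 1[F=F_t]|\le(2B)^k\iota$.

There are at most $n^k$ modes, and $\|\sigma_F\|\le2$. So $\sum_FI_F\sigma_F$ is within $2(2nB)^k\iota=\rho\eta\delta'/(6d_2)$ of $\sigma_{F_t}$. ■

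The learner never has to decide which steps push or pop. Those facts enter only through the coefficients of $\Theta$.

### 4.3 Correct Labels

**Definition 9 (Good step)** *A training step of stage $t$ is good if a random target string makes the parser give up at that step with probability at most $\eta$, and in addition:*

- *for step 1, $|\hat H_t-H_t|\le\xi$ for every viable $x$ that receives a prediction;*
- *for step 2, $\|\hat\sigma(x)-\sigma_{F_t}\|\le\rho$ for every viable $x$ with nonempty stack that receives a prediction.*

**Lemma 10** *While all training steps are good, the following hold.*

1. *Every string that receives a height is viable, and it is declared complete exactly when its stack is empty.*
2. *Every entry is within $\rho$ of the signature of one mode, and distinct entries stand for distinct modes.*
3. *Every label assigned stands for the true mode.*

**Proof** We use induction on the steps. Suppose the parser reaches $a_1\cdots a_t$ with $t\ge1$. Then $a_1\cdots a_{t-1}$ is viable and correctly labelled. If $\gamma(F_{t-1},a_t)=0$, the coordinate $(c_{t-1},a_t)$ vanishes in every training vector, so $C(x)$ is not covered. A string that receives a height is therefore viable. Its true height is $0$ or at least $1$, and $\xi<1/2$. This proves the first claim.

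Two signature estimates for the same mode are within $2\rho<\mu/2$ of each other. Estimates for different modes are at least $\mu-2\rho>\mu/2$ apart. This proves the other two claims, and shows that the algorithm does not abort. ■

## 5. Proof that the Hypothesis is Close

Assume that every step is good. By Lemma 7 and Markov's inequality, a target string is longer than $T$ with probability at most $\alpha/4$. It makes the parser give up with probability at most $3(T+1)\eta=\alpha/4$. Otherwise it is declared complete. With Lemma 10, this proves the second claim of Theorem 6.

Projection onto the simplex does not increase the distance to a point of the simplex. So if $c$ stands for $F$, then $d_{TV}(\hat\gamma_c,\gamma(F,\cdot))\le n\rho$. Run the target and $Q$ together, coupling their next letters optimally while the prefixes agree and are labelled. The letters disagree at some such step with probability at most $Tn\rho\le\alpha/2$. If they never do, and the target string is declared complete, the two outputs are equal. Hence $d_{TV}(P,Q)\le\alpha$.

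Let $A=\{x:P(x)>2Q(x)\}$. On $A$ we have $P\le2(P-Q)$, so $P(A)\le2\alpha$. Outside $A$ we have $P\log(P/Q)\le2(P-Q)_+$. Using $\hat P\ge(1-\alpha)Q$,
$$\sum_{x\notin A}P(x)\log\frac{P(x)}{\hat P(x)}\le2\alpha+\log\frac1{1-\alpha}\le4\alpha.$$
On $A$ we use $\hat P\ge\alpha U$. Lemma 7 gives $\mathbb E|x|^2\le2L^3$, so by the Cauchy-Schwarz inequality
$$\sum_{x\in A}P(x)\log\frac{P(x)}{\hat P(x)}\le2\alpha\log\frac1\alpha+\log(2n)\sqrt{2\alpha\cdot2L^3}.$$
The total is at most $(6+2nL^{3/2})\sqrt\alpha\le8nL^2\sqrt\alpha=\varepsilon$. ■

## 6. Bounding the Probability of Failure

### 6.1 Good Regressions

**Lemma 11** *Let $x$ be a discrete random variable with features $\phi(x)\in\mathbb R^d$. Let the response $Y$ take values in a Hilbert space, with conditional mean $f(x)$ and $\mathbb E[\|Y-f(x)\|^2\mid x]\le v$. Suppose that, for some linear map $\Theta$ and all $x$ in the support,*
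$$\|f(x)-\Theta\phi(x)\|\le b:=\frac{\Delta\eta\delta'}{6d}.$$
*Then with probability at least $1-2\delta'$ both of the following hold. Every $x$ in the support with covered features has $\|\hat\Theta\phi(x)-f(x)\|\le\Delta$. The features of a random $x$ are uncovered with probability at most $\eta$.*

**Proof** Write $Y_i=\Theta\phi_i+b_i+e_i$, where $\|b_i\|\le b$ and $e_i$ has conditional mean zero. For a covered $\phi$,
$$\hat\Theta\phi-\Theta\phi=\sum_i(e_i+b_i)\,\phi_i^\top M^+\phi,\qquad\sum_i(\phi_i^\top M^+\phi)^2\le\kappa.$$

Given the $x_i$, the operator $\sum_ie_i\phi_i^\top(M^+)^{1/2}$ has expected squared Hilbert-Schmidt norm at most $v\sum_i\phi_i^\top M^+\phi_i\le vd$. With probability at least $1-\delta'$ its squared norm is at most $vd/\delta'$. The $e_i$ then contribute at most $\sqrt{\kappa vd/\delta'}=\Delta/2$, for all covered vectors at once.

The $b_i$, together with the gap between $\Theta\phi(x)$ and $f(x)$, contribute at most $b(1+\sqrt{\kappa N})$. Since $\kappa N\le3d/(\eta\delta')$, this is at most $\Delta/2$.

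For coverage, take $N+1$ independent feature vectors and let $M'$ be the sum of their outer products. The numbers $h_i=\phi_i^\top M'^+\phi_i$ sum to at most $d$. If $\phi_i$ is not covered by the other $N$ vectors, there is a $u$ with
$$(u^\top\phi_i)^2>\kappa\sum_{j\ne i}(u^\top\phi_j)^2.$$
Since $(u^\top\phi_i)^2\le h_i\,u^\top M'u$, this forces $h_i>\kappa/(1+\kappa)\ge\kappa/2$. So at most $2d/\kappa$ of the vectors are uncovered by the others. By symmetry, the expected uncovered probability is at most $2d/(\kappa N)\le\eta\delta'$. Markov's inequality finishes the proof. ■

Condition on the earlier training steps, and suppose that they are good. In Lemma 11, let $x$ be the prefix of length $t$, or a dummy value when the sample string does not arrive at the step. For step 1 the hypotheses hold with no approximation error, by (2) and Lemmas 7 and 10. For step 2 they hold by Lemmas 8 and 10. Each of these steps is therefore good with probability at least $1-2\delta'$.

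### 6.2 Good Dictionaries

Let $p_F$ be the probability of arriving at step 3 of stage $t$ in mode $F$, and let $N$ be the size of that step's sample. Every mode seen in the sample has an entry. So the expected probability of giving up is at most
$$\sum_Fp_F(1-p_F)^N\le n^k/N\le\eta\delta'.$$
The step is thus good with probability at least $1-\delta'$. Over all stages, the probability that some step is not good is at most $5(T+1)\delta'=\delta$.

### 6.3 Complexity

Put $G=nL/(\mu\varepsilon\delta)$. The quantities $T,R,B,1/\eta,1/\delta'$ and $1/\rho$ are $G^{O(1)}$. The inequality defining $J$ holds once $J/B^2$ exceeds a constant multiple of $k^2\log G+k\log J$, so $J\le(kG)^{O(1)}$. It follows that $d_2$, $1/\xi$ and all the sample sizes are $G^{O(k^2)}$.

Training and parsing use linear algebra over the rationals, with sparsely stored responses. Each $\hat H_t$ comes from a regression on integer data, so the sizes of the numbers do not compound across stages. This completes the proof of Theorem 6. ■

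## 7. Random Rule Probabilities

For LL(1) grammars, distinguishability need not be assumed. The rules below are arbitrary, and only their probabilities are random. A small random perturbation of given probabilities is an example.

**Theorem 12** *Fix the rules of an LL(1) grammar with $n$ symbols. Draw the rule probabilities independently for different nonterminals. Suppose that, whenever a nonterminal has more than one rule, the probability of each has a density bounded by $\varphi$. With probability at least $1-\delta$ over this draw, the following holds.*

*If $s_0$ and all right-hand sides have expected yield length at most $L_0$, the algorithm achieves the guarantees of Theorem 6 with $(nL_0\varphi/\varepsilon\delta)^C$ strings. The exponent $C$ depends only on $|\Sigma|$. Without empty rules it is an absolute constant.*

**Proof** Replace each nonterminal that has a single rule by its right-hand side. This preserves the distribution, the LL(1) property and $L_0$. Every internal node of an expansion tree now has at least two children, so paths have fewer than $|\Sigma|$ edges.

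A nonterminal has at most $|\Sigma|$ rules. At most one of them has a nullable right-hand side, since two would produce repeated leaves.

Let $k$ be the width, and put $\theta=\delta/(2\varphi n^{2k})$. Except with probability $n^2\varphi\theta\le\delta/2$, every rule has probability at least $\theta$. Assume this. Every weight is then at least $\theta$.

Take distinct modes $F=\omega\beta$ and $F'=\omega\beta'$, where $\beta$ and $\beta'$ begin with different symbols $X$ and $X'$. The word $\omega$ is nullable. Writing $\gamma(\beta,\cdot)$ for the distribution of the first letter derived from $\beta$,
$$\gamma(F,\cdot)-\gamma(F',\cdot)=e\,\big(\gamma(\beta,\cdot)-\gamma(\beta',\cdot)\big),$$
where $e\ge\theta^{|\Sigma|}$ is the probability that $\omega$ derives $\lambda$. Without empty rules, $e=1$.

We look for a set of letters whose probabilities under $\beta$ and $\beta'$ differ by at least $\theta^2$. This is immediate if $X$ and $X'$ are both terminals. Otherwise suppose that $X$ is a nonterminal. Choose one of its rules whose right-hand side is not nullable. Let $p$ be its probability and $E$ the set of letters that can begin its yield. Since leaves have distinct labels, $\gamma(\beta,E)=p$. There are two cases.

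- If $X$ labels a node of the tree of $\beta'$, then $\gamma(\beta',E)=e'p$, where $e'$ is the probability of reaching that node. The node is not the root, so $e'\le1-\theta$. The difference is at least $\theta^2$.
- If not, $\gamma(\beta',E)$ is independent of $p$. The difference is at least $\theta$, except with probability $2\varphi\theta$.

There are at most $n^{2k}/2$ pairs of modes, so these exceptions have total probability at most $\delta/2$. Otherwise Theorem 6 applies with $\mu=\theta^{|\Sigma|+2}/n$, or with $\mu=\theta^2/n$ when there are no empty rules. Lemma 5 supplies the bounds on $k$ and $L$. ■

## 8. Proof that One Counter is Hard

The algorithm needs every symbol to affect the length of the string, and it needs to see where the string ends. Neither requirement can simply be dropped.

**Theorem 13** *Under the sparse parity assumption, the following hold.*

*(a) The $\mu$-distinguishable one-counter automata over three letters are not KL-PAC-learnable with parameters $n$, $L$ and $1/\mu$. This remains so for automata that push at most $L$ symbols in a step and meet all the hypotheses of Theorem 6, except that the counter symbol has weight zero.*

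*(b) For $\mu$-distinguishable LL(1) grammars over four letters and without empty rules, the distribution of the first $\Lambda$ letters is not KL-PAC-learnable from samples of those letters, with parameters $n$, $L$, $1/\mu$ and $\Lambda$.*

The idea of hiding a sum by cancelling its low moments is familiar from statistical query lower bounds (Diakonikolas et al., 2017). Here the cancellation must be carried out by a deterministic machine whose modes are all distinguishable.

### 8.1 The Hard Distribution

We may assume that $m$ is a power of two, by adding irrelevant coordinates. We may assume that $r$ is odd, by adding a coordinate and multiplying it into the label. Put
$$K=r^2m+r+1,\qquad \nu=\frac1{2\cdot8^rK},\qquad c_i=(-1)^i\binom ri,$$
with $c_i=0$ outside $0\le i\le r$. Since $r$ is odd, $c_0,\dots,c_r$ are distinct.

Let $z_1,\dots,z_m$ be independent, each a sum of $r$ uniform elements of $\{0,\dots,m-1\}$. Put $h=1+\sum_{i\in S}z_i$, so that $h+r<K$. Given $z$, draw signs $y_0,\dots,y_{K-1}$ with probability
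$$2^{-K}\Big(1+\nu\sum_jc_{j-h}\,y_j\Big).\tag{6}$$
Write the summands of $z$ in binary, as $m'=mr\log_2m$ fair signs, and follow them by $y$. This gives $W=m'+K$ signs in all.

In the *null distribution* all $W$ signs are fair. Its distance from the distribution just defined is $\frac\nu2\,\mathbb E|\sum_ic_iy_i|\ge\nu/2$, where the expectation is over fair signs.

The law (6) can be generated from left to right. Signs outside positions $h,\dots,h+r$ are fair. The sign $y_{h+i}$ has conditional mean
$$\frac{\nu c_i}{1+\nu v},\qquad\text{where } v=\sum_{i'<i}c_{i'}\,y_{h+i'}.\tag{7}$$
The product of these conditional probabilities telescopes to (6).

The means (7) are at least $\nu/2$ in absolute value. For distinct pairs $(i,v)$ and $(i',v')$, their difference is
$$\nu\,\frac{(c_i-c_{i'})+\nu(c_iv'-c_{i'}v)}{(1+\nu v)(1+\nu v')}.$$
As $|c_i|,|v|\le2^r$, the denominator is at most $2$. The numerator has absolute value at least $1/2$ if $i\ne i'$, and at least $\nu$ if $i=i'$. So the means are at least $\nu^2/2$ apart.

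### 8.2 The Machines

For $p<m'$, let $w_p$ be the place value of the $p$th binary digit if that digit belongs to a coordinate in $S$, and zero otherwise.

**The Automaton** The control state records the number $p$ of signs emitted. For $p<W$, the automaton emits $\#$ with probability $(p+1)/(2W)$ and changes nothing. Otherwise it emits a sign, as follows.

- The counter starts at one. For $p<m'$ the sign is fair, and a $+$ adds $w_p$ to the counter. The counter then holds $h$.
- For $p\ge m'$ and a positive counter, the sign is fair and the counter falls by one.
- When the counter reaches zero with $p<W$, the automaton emits $r+1$ signs according to (7), keeping $(i,v)$ in its control state. With the last of them it sets the counter to the number of signs still to come, and returns to the states of the previous item.

At $p=W$ the counter is zero, and the automaton emits $\#$ and stops.

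Modes with different $p$ differ in the probability of $\#$. Modes with the same $p$ differ in the mean of the sign. The automaton is therefore $\mu$-distinguishable with $\mu=\nu^2/8$. Its expected remaining length depends only on $p$. So (1) holds with $\ell(Z)=0$, $\ell(\bot)=1/2$, and the rest of the weight on the control state.

**The Grammar** Let $\Lambda=4W$. The start word is $X_0\,Z\,G_{0,0}\,Z^\Lambda\zeta$, where $\zeta$ is the end marker. The rules are
$$X_p\to\#X_p\mid -X_{p+1}\mid +X_{p+1}Z^{w_p},\qquad Z\to +\mid -,\qquad G_{i,v}\to\pm\,G_{i+1,\,v\pm c_i}.$$
Here $X_{m'}$ and $G_{r+1,v}$ stand for $\lambda$. The probabilities of $\#$ are as before, the signs of $G_{i,v}$ follow (7), and all other signs are fair. This grammar is also $\nu^2/8$-distinguishable.

Its first $\Lambda$ letters never include $\zeta$. By Markov's inequality they include the first $W$ signs with probability at least $1/2$, and this event is independent of the values of the signs.

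In both constructions the observed string is obtained from $(z,y)$ by a random procedure that does not use $S$. Call its distribution $P_S$, and write $P_0$ in the null case. Then $d_{TV}(P_S,P_0)\ge\nu/4$. The distribution $P_0$ is explicit. It also belongs to the class, as we see by omitting the pushes and the biased signs. For fixed $r$, all of $n,L,\Lambda$ and $1/\mu$ are $O(m^2)$.

### 8.3 The Reduction

**Lemma 14** *An efficient random map, which does not use $S$, takes a noisy parity example $(u,b)$ to a pair $(z,y)$ whose distribution is within $m^{-r}$ in variation distance of that of Section 8.1. If $b$ is instead an independent fair sign, the result is within $m^{-r}$ of the null distribution.*

**Proof** Write $\mathrm i=\sqrt{-1}$, and let $q$ be the distribution of one $z_i$. Draw $\theta$ and $\chi$ uniformly from the $K$ multiples of $2\pi/K$ in $[0,2\pi)$, and $j$ uniformly from $\{0,\dots,K-1\}$. Put $g(t)=\cos(\theta t+\chi)$, and let $\bar g$ be its mean under $q$.

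Independently for each $i$, give $z_i$ the value $t$ with probability
$$q(t)\big(1+u_i(g(t)-\bar g)/2\big).$$
Let $y_j$ be a sign with mean $A_jb$, where
$$A_j=2^{-r}\,\mathrm{Re}\big[(1-e^{\mathrm i\theta})^r\,e^{-\mathrm i\theta(j-1)-\mathrm ir\chi}\big]\in[-1,1].$$
Let the other signs be fair.

Averaging over $u$ shows that $z$ has the right distribution and is independent of $(\theta,\chi,j)$. If $b$ is an independent fair sign, then $y$ is uniform and independent of $z$, as required.

In the parity case, condition on $z,\theta,\chi$. The $u_i$ are then independent, with means $(g(z_i)-\bar g)/2$. So the probability of $y$ given $z$ is $2^{-K}(1+\sum_j\beta_jy_j)$, where
$$\beta_j=\frac{2^{-r-1}}K\,\mathbb E_{\theta,\chi}\Big[A_j\prod_{i\in S}\big(g(z_i)-\bar g\big)\Big].$$

First ignore $\bar g$. Expanding the cosines and using $K>2r$ gives
$$\mathbb E_\chi\Big[e^{-\mathrm ir\chi}\prod_{i\in S}g(z_i)\Big]=2^{-r}e^{\mathrm i\theta(h-1)}.$$
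Since $h+r<K$, we also have $\mathbb E_\theta[(1-e^{\mathrm i\theta})^re^{-\mathrm i\theta(j-h)}]=c_{j-h}$. Without $\bar g$, therefore, $\beta_j$ would be exactly $\nu c_{j-h}$.

Restoring $\bar g$ changes the product by at most $2^r|\bar g|$. Moreover
$$|A_j\bar g|\le2^{-r}\Big|(1-e^{\mathrm i\theta})\,\frac1m\sum_{t<m}e^{\mathrm i\theta t}\Big|^r=\Big|\frac{1-e^{\mathrm i\theta m}}{2m}\Big|^r\le m^{-r}.$$
Hence $\sum_j|\beta_j-\nu c_{j-h}|\le m^{-r}/2$, and the variation distance is at most $m^{-r}/4$. Sampling with finite precision adds less than $m^{-r}/2$ in either case. ■

**Proof of Theorem 13** Suppose that a learner exists for either problem. Run it on examples produced by Lemma 14, with $\varepsilon=\nu^2/200$ and $\delta=1/20$. It uses $O(m^C)$ examples, where $C$ does not depend on $r$. For $r>C$, the total error of the simulation tends to zero.

By Pinsker's inequality, $d_{TV}\le\sqrt{D_{KL}/2}$, a successful hypothesis is within $\nu/20$ of its target. So $d_{TV}(P_0,\hat P)$ is at most $\nu/20$ when the labels are independent, and at least $\nu/5$ when they are noisy parities. This distance equals
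$$\mathbb E_{x\sim P_0}\big(1-\hat P(x)/P_0(x)\big)_+,$$
which we estimate to within $\nu/20$ from $O(\nu^{-2})$ draws. We can thus tell the two cases apart, and repetition makes the error probability small.

To find $S$, replace the coordinate $u_i$ by a fresh sign in every example. The labels become independent exactly when $i\in S$. Testing each $i$ finds $S$ in time $O(m^{C'})$, with $C'$ independent of $r$. The cases $r\le C$ are solved by exhaustive search. This contradicts the assumption. ■

## 9. Conclusion

Distinguishability does extend from finite automata to a large class of context-free distributions, which includes those of all LL(1) grammars with generic probabilities. It does not extend to deterministic pushdown automata in general. The positive and negative results differ in the weight of a single stack symbol. The grammars of Theorem 13(b) show where the useful information lies: they are learnable from whole strings, yet their opening letters cannot be learned from opening letters alone.

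Our results have limits. The polynomials are large, the exponent grows with the width, and the hypothesis does not supply parse trees. We do not know whether empty rules can be handled with an exponent independent of the alphabet, or whether Theorem 12 holds with longer lookahead. Finally, the automata of Section 8 have carefully tuned probabilities. It remains open whether random perturbation makes every real-time deterministic pushdown automaton learnable.
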